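\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{notation}[lemma]{Notation}
\newtheorem{rem}[lemma]{Remark}
\newenvironment{remark}{\begin{rem}}{\hspace*{\fill}$\diamondsuit$\end{rem}}
\newcommand{\lea}{\stackrel{{}_+}{<}}
\newcommand{\gea}{\stackrel{{}_+}{>}}
\newcommand{\eqa}{\stackrel{{}_+}{=}}

\begin{document}

\title{Non-Stochastic Objects by a Single Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{January 2027}{Non-Stochastic Objects by a Single Scan}
\maketitle

\begin{abstract}
A string is non-stochastic if it is an atypical member of every simple
finite set that contains it. G\'acs, Tromp, and Vit\'anyi determined how
far this can go: up to additive constants, and with $n$ given, some string
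of length $n$ and complexity $k$ has randomness deficiency at least $n-k$
in every such set of complexity below $k$. Their proof rests on the
maximality of the universal semimeasure and on the exact symmetry of
information. We give a counting proof that uses neither. An algorithm
passes once through the strings of length $n$, accepting some and rejecting
the others, so that the accepted strings are sparse in every simple set
found so far. The only facts about complexity that enter are Kraft's
inequality and Shannon--Fano coding. The conclusion is slightly stronger
than the original one: the string is compressed given the set alone,
whereas the original also supplies the complexity of the set.
\end{abstract}

\begin{IEEEkeywords}
Algorithmic statistics; Kolmogorov complexity; multiplicative weights;
non-stochastic objects; randomness deficiency.
\end{IEEEkeywords}

\section{Introduction}

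\IEEEPARstart{T}{o} explain a data sample is to name a simple source that
could plausibly have produced it. In Kolmogorov's version of this task the
sample is a binary string $x$, and the source, or model, is a finite set
$S$ containing $x$. The model is simple if a short program lists it. It is
plausible if someone who knows $S$ has no much better way to specify $x$
than by its position in the list. The set $\{x\}$ is always plausible, but
it is as complex as the data. Kolmogorov asked whether some strings have no
model that is both simple and plausible. Such strings are called
\emph{non-stochastic}.

{\bf Randomness Deficiency:}
Let $x$ have length $n$, and let $K$ denote prefix complexity. The
implausibility of a model $S\ni x$ is measured by the \emph{randomness
deficiency}
\begin{equation}\label{eq.def}
 \delta_S(x\mid n)=\log|S|-K(x\mid S,n),
\end{equation}
or by the variant
\begin{equation}\label{eq.defstar}
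 \delta^*_S(x\mid n)=\log|S|-K(x\mid S,K(S\mid n),n).
\end{equation}
Our subject is the sharp answer to Kolmogorov's question given by G\'acs,
Tromp, and Vit\'anyi \cite[Theorem IV.2]{GTV}. It says that for $k<n$ there
is an $x$ of length $n$ with $K(x\mid n)\le k$, such that
$\delta^*_S(x\mid n)>n-k-O(1)$ for all $S\ni x$ with $K(S\mid n)<k-O(1)$.
We prove this with $\delta$ in place of $\delta^*$. Since a program may
ignore part of its condition, the original statement follows.

{\bf Background and Related Work:}
Shen \cite{Shen} gave the first construction. Wait until all sets of
complexity at most $k$ have been listed, and take the first string that
lies outside all the small ones. This is pure counting, but it yields a
deficiency of only about $n-2k$.

The proof of the bound $n-k$ in \cite{GTV} chooses a string that has small
probability under a mixture of all simple models. It then estimates
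$K(x\mid n)$ from both sides, and compresses the \emph{model given the
data} by the coding theorem \cite{Levin,Chaitin}, that is, by the
maximality of $2^{-K}$ among lower semicomputable semimeasures. Finally it
exchanges the roles of model and data by the exact symmetry of information
\cite{Gacs}. Much of the work is done by these two theorems, and the last
step is what puts $K(S\mid n)$ into (\ref{eq.defstar}).

Vereshchagin and Vit\'anyi \cite[Corollary IV.9]{VV} obtain the bound, with
$O(\log n)$ error terms, from their description of all possible structure
functions. The survey \cite[Section 2.4]{VS} presents Shen's argument and
defers the tight bound, again with logarithmic error, to the theory of
two-part descriptions. Vovk \cite{Vovk} gives a recent account of the
literature. We know of no earlier direct counting proof of the sharp bound.

Several of our ingredients are borrowed. Waiting for the last simple set is
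Shen's idea. Changing a candidate string as new sets are enumerated, and
describing it by the number of changes, is used in \cite{VV}; it is an
instance of the game method \cite{MMSV}. Our rule compares a sum of weights
with a threshold and updates the weights multiplicatively. This rule, and
its analysis by the total weight gained and lost, are adapted from
Littlestone's Winnow algorithm \cite{Lit}. What is offered here is the use
of such a rule to compress the data given the model directly.

{\bf Outline of this Work:}
Large simple sets can cover $\{0,1\}^n$, so they cannot be avoided as in
Shen's proof. We arrange instead that none of them is visited too often.
Each time a set of complexity at most $k$ appears, we choose a new
candidate string. There are at most $2^k$ candidates, so we can afford to
discard about $2^{n-k}$ strings for each. We do this so that every listed
set contains about $2^{n-k}$ discarded strings, or more, for each later
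candidate that it contains. These candidates then form a fraction of at
most about $2^{k-n}$ of the set, and specifying one of them saves $n-k$
bits. The last candidate comes after all the sets, and so it is atypical in
all that contain it.

Section~\ref{s.kc} recalls the two coding facts that we need.
Section~\ref{s.ns} contains the proof and the consequences.

\begin{notation}
Logarithms are binary. As in \cite{GTV}, the signs $\lea$, $\gea$, $\eqa$
stand for $\le$, $\ge$, $=$ up to an additive constant. Constants never
depend on $n$, $k$, $x$, or $S$.
\end{notation}

\section{Kolmogorov Complexity}\label{s.kc}

Fix an optimal universal prefix machine \cite{LV}, and let $K(x\mid y)$ be
the least length of a program that makes it print $x$ and halt, given $y$.
A finite set of strings is identified with the sorted list of its elements.
Up to additive constants this is the \emph{explicit} description format of
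\cite{GTV}. The elements of a model need not all have the same length.

For each $y$ the halting programs form a prefix code, so we have Kraft's
inequality
\begin{equation}\label{eq.kraft}
 \sum_x 2^{-K(x\mid y)}\le 1 .
\end{equation}
In the other direction we use the familiar Shannon--Fano code, assigned on
line (compare \cite{Chaitin,LV}). The proof is included for completeness.

\begin{lemma}\label{lem.code}
Suppose that an algorithm, given $y$, prints pairs
$(x_1,p_1),(x_2,p_2),\ldots$, where the $p_t$ are positive rationals with
$\sum_t p_t\le1$. It need not halt. Then
\[
 K(x_t\mid y)\lea-\log p_t ,
\]
with a constant that depends only on the algorithm.
\end{lemma}

\begin{IEEEproof}
Lay half-open intervals of lengths $p_1,p_2,\ldots$ side by side in
$[0,1)$. The $t$th contains a dyadic interval of length $2^{-l}$, where
$l=\lceil-\log p_t\rceil+1$. Take the $l$-bit name of the leftmost such
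interval as a code word for $x_t$. The intervals are disjoint, so the code
is prefix-free. A decoder that has $y$ generates the code words until it
finds the one on its input.
\end{IEEEproof}

\section{Non-Stochastic Objects}\label{s.ns}

\subsection{The Sharp Bound}

Call $k$ \emph{feasible} for $n$ if some string $x$ of length $n$ has
$K(x\mid n)\le k$. This assumption is plainly necessary below, and is tacit
in \cite{GTV}. Since $K(0^n\mid n)\eqa0$, it holds for all $k$ above an
absolute constant.

\begin{theorem}\label{t.main}
There is a constant $c$ with the following property. For every $n$ and
every feasible $k\le n$ there is a string $x$ of length $n$ with
$K(x\mid n)\le k$, such that
\[
 \delta_S(x\mid n)\ge n-k
\]
for every finite set $S\ni x$ with $K(S\mid n)\le k-c$.
\end{theorem}

\begin{IEEEproof}
Fix $n$. For $0\le i\le n-4$, an \emph{entry of level $i$} is a pair
$(S,i)$, where $S$ is a finite set with $K(S\mid n)\le i$. Let $N_i$ be the
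number of such entries, and put $d_i=2^{n-i-4}$. By (\ref{eq.kraft}),
\begin{equation}\label{eq.count}
 \sum_i N_i2^{-i}\le\sum_S\ \sum_{i\ge K(S\mid n)}2^{-i}\le2 .
\end{equation}

{\bf The scan:}
Given $n$, enumerate all entries, one at a time and without repetition.
When an entry appears, say of level $i$, give it weight $1$. Then inspect
the strings of length $n$ that have never been inspected before, in
lexicographic order, until one is accepted. After that, resume the
enumeration.

To inspect $x$, add up the weights of the entries $(S,i)$ of the current
level that have appeared so far and satisfy $x\in S$.
\begin{itemize}
\item If the sum is at most $\frac12$, \emph{accept} $x$ at level $i$, and
double each of these weights.
\item Otherwise \emph{reject} $x$ at level $i$, and multiply each of these
weights by $1-1/(2d_i)$.
\end{itemize}
All weights are rational, so the scan is effective. We make one observation
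about the total weight of a level, and one about a single weight.

\begin{lemma}\label{lem.room}
The scan never runs out of strings.
\end{lemma}

\begin{IEEEproof}
The total weight of level $i$ starts at $0$. It gains $1$ with each entry
and at most $\frac12$ with each acceptance, hence at most $\frac32N_i$
altogether. It loses more than $1/(4d_i)$ with each rejection, and is never
negative. So at any moment level $i$ has rejected at most $6d_iN_i$ strings
and accepted at most $N_i$. By (\ref{eq.count}), the number of inspected
strings never exceeds
\[
 \sum_i7d_iN_i\le14\cdot2^{n-4}<2^n .
\]
\end{IEEEproof}

\begin{lemma}\label{lem.sparse}
Fix a finite set $S$, and let $a_i$ be the number of times that the weight
of $(S,i)$ is doubled, with $a_i=0$ if this pair is not an entry. Then
\begin{equation}\label{eq.sparse}
 \sum_i a_id_i\le|S| .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $r_i$ be the number of times that this weight is lowered. No weight
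ever exceeds $1$, because only weights of at most $\frac12$ are doubled.
Bernoulli's inequality gives $(1-1/(2d_i))^{d_i}\ge\frac12$. Therefore
\[
 1\ge2^{a_i}\Bigl(1-\frac1{2d_i}\Bigr)^{r_i}\ge2^{a_i-r_i/d_i},
\]
that is, $a_id_i\le r_i$. Each lowering is caused by an element of $S$, and
each string is inspected at most once, at a single level. Hence
$\sum_ir_i\le|S|$.
\end{IEEEproof}

We now apply Lemma~\ref{lem.code} twice. Given $n$, run the scan and print
$(x,2^{-i-1})$ whenever $x$ is accepted at level $i$. By (\ref{eq.count})
the printed numbers sum to at most $1$, so every such $x$ satisfies
\begin{equation}\label{eq.Kx}
 K(x\mid n)\le i+c .
\end{equation}
Given $S$ and $n$, run the scan and print $(x,d_i/|S|)$ whenever the
acceptance of $x$ doubles the weight of an entry $(S,i)$. By
(\ref{eq.sparse}) these numbers also sum to at most $1$, so every such $x$
satisfies
\begin{equation}\label{eq.KxS}
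 K(x\mid S,n)\le\log|S|-(n-i)+c .
\end{equation}
Here $c\ge4$ is an integer constant large enough for both inequalities.
Neither algorithm depends on $c$ or on $k$.

Put $i=k-c$, so that $i\le n-4$. If no set has $K(S\mid n)\le i$, then any
string of length $n$ with $K(x\mid n)\le k$ will do. Otherwise let $x$ be
the last string accepted at level $i$. By Lemma~\ref{lem.room} it exists,
and is accepted after all $N_i$ entries of that level have appeared. Its
acceptance therefore doubles the weight of $(S,i)$ for \emph{every}
$S\ni x$ with $K(S\mid n)\le i$. Now (\ref{eq.Kx}) reads
$K(x\mid n)\le k$, and (\ref{eq.KxS}) reads $\delta_S(x\mid n)\ge n-k$.
\end{IEEEproof}

\begin{remark}
Only one level is used at the end. The reason for running all of them in
one scan is that the decoder then need not be told $i$, which could cost a
logarithmic number of bits. Different levels reject different elements of
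$S$, so their code words fit into one prefix code. In particular, the
decoder never needs to know $K(S\mid n)$.
\end{remark}

\begin{remark}
As observed in \cite{GTV}, the bound $n-k$ is optimal. Suppose that $x$ has
positive deficiency in all its models of complexity at most $k-c$. Then
$\{x\}$ is not one of them, so $K(x\mid n)\gea k$. The model $\{0,1\}^n$
has constant complexity given $n$, and the deficiency of $x$ in it is
$\eqa n-K(x\mid n)\lea n-k$.
\end{remark}

\subsection{Structure Function and Sufficient Statistic}

Theorem IV.2 of \cite{GTV} is phrased in terms of the structure function
\[
 \beta^*_x(\alpha\mid n)=
 \min\{\delta^*_S(x\mid n): x\in S,\ K(S\mid n)<\alpha\},
\]
where $\min\emptyset=\infty$. We record it in that form.

\begin{corollary}\label{c.gtv}
For suitable constants $c_1,c_2$, every $n$, and every feasible $k<n$, some
string $x$ of length $n$ satisfies $K(x\mid n)\le k$ and
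\[
 \beta^*_x(\alpha\mid n)>n-k-c_2\quad\text{for all }\alpha<k-c_1 .
\]
\end{corollary}

\begin{IEEEproof}
Ignoring part of the condition gives
$K(x\mid S,K(S\mid n),n)<K(x\mid S,n)+c_2$ for some constant $c_2$. Thus
$\delta^*_S(x\mid n)>\delta_S(x\mid n)-c_2$. Apply Theorem~\ref{t.main} and
take $c_1=c$.
\end{IEEEproof}

The principal application in \cite{GTV} is that some strings are their own
minimal sufficient statistic. This too needs no symmetry of information.
Fix an integer $b$ with $K(\{x\}\mid n)\le K(x\mid n)+b$ for all $x$ and
$n$, and call a model $S\ni x$ \emph{sufficient} if
\[
 K(S\mid n)+\log|S|\le K(x\mid n)+b .
\]
Thus $\{x\}$ is always sufficient. The constants below may depend on $b$.

\begin{corollary}\label{c.mss}
For every $n$ there is a string $x$ of length $n$ with $K(x\mid n)\eqa n$,
all of whose sufficient models have $K(S\mid n)\eqa n$. In particular,
$\{x\}$ has the least complexity among them, up to a constant.
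\end{corollary}

\begin{IEEEproof}
Concatenating programs gives $K(x\mid n)\le K(S\mid n)+K(x\mid S,n)+c'$ for
an integer constant $c'$. So every sufficient model has
$\delta_S(x\mid n)\le b+c'$. Enlarging $c'$ if needed, assume $b+c'\ge0$,
and put $k=n-b-c'-1$. This is feasible except for finitely many $n$, which
are absorbed in the constants. For the string $x$ of Theorem~\ref{t.main},
no model of complexity at most $k-c$ is sufficient. Hence every sufficient
$S$, including $\{x\}$, satisfies
\[
 k-c<K(S\mid n)\le K(x\mid n)+b\le k+b .
\]
Since $k\eqa n$, both claims follow.
\end{IEEEproof}

\section{Conclusion}

The sharp bound on non-stochastic objects is a counting fact, as Shen's
weaker bound is. The step from $n-2k$ to $n-k$ consists in visiting each
simple set at most in proportion to its size, instead of avoiding the small
ones. One threshold rule achieves this. The total weight shows that few
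strings are rejected overall, and the weight of a single set shows that
many are rejected inside it for each one accepted. The resulting code for
the data given the model is explicit. It requires neither the universal
semimeasure nor the symmetry of information, and it keeps constant
precision for the ordinary randomness deficiency (\ref{eq.def}).

\end{document}
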